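# Capacity-Achieving Static TDMA Schedules for Bounded-Degree Trees with Finite Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Industrial wireless mesh networks often run a fixed TDMA schedule on nodes with short queues, so random traffic causes packet drops. This paper shows that a suitable order of the slots makes these drops vanish in large networks, even at almost full load. The setting is data collection on any bounded-degree tree with $N$ Poisson sources of equal rate, lossless links and enough frequency channels. For every $\gamma<1/4$, every sufficiently large constant queue length $K$ and all large $N$, a static schedule is constructed that drops at most a fraction $N^{-cK}$ of the packets at every load up to $1-N^{-\gamma}$ times the capacity. Here $c>0$ depends only on $\gamma$. If nodes pass their own packets to the queue once per slotframe, the same holds for every $\gamma<1/2$. Two lower bounds complement this. At half load or more, even a scheduler that knows the future drops a fraction of order at least $N^{-K}$. On complete binary trees, no static schedule extends the result to any $\gamma>1/2$. The construction uses the queues as sorting gates, so that slot occupancies polarize like the channels of a polar code.

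## 1 Introduction

Time-slotted protocols such as IEEE 802.15.4 TSCH avoid collisions by assigning slots to links in advance. On good links, the remaining source of packet loss is queue overflow. Kauer and Turau [1] introduced a model of this loss that accounts for the position of every slot in the slotframe, with the aim of supporting the design of efficient schedules. Their model evaluates a given schedule. It leaves open how good a schedule can be.

There are reasons to expect a poor answer. A static schedule cannot react to a burst, and a slot that one node leaves unused cannot be lent to another. The common traffic-aware rule gives each node slots in proportion to its mean traffic. At a fixed load and queue length, this rule drops a constant fraction of the packets of every leaf. High reliability thus seems to require long queues, a low load or feedback about the queue levels.

This paper shows that none of the three is needed in a large tree of bounded degree. All results assume Poisson sources of equal rate, lossless links and enough channels to separate interfering links. The contributions are the following.

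- A static schedule for every bounded-degree tree with loss ratio at most $N^{-cK}$ up to load $1-N^{-\gamma}$, for a sufficiently large constant $K$ and large $N$. Every $\gamma<1/4$ is possible if packets enter the queue as they are generated, and every $\gamma<1/2$ if they enter once per slotframe.
- A lower bound of order $N^{-K}$ for all schedulers at load at least $1/2$. In the range where both bounds apply, adaptivity saves at most a constant factor in queue length.
- A lower bound for static schedules on complete binary trees, which shows that the exponent $1/2$ cannot be increased.
- A lower bound showing that the result fails for proportional allocation and for trees of unbounded degree.

The results are asymptotic, and the constants produced by the proof are large.

Sect. 2 reviews earlier work and Sect. 3 explains what a schedule has to accomplish. Sect. 4 contains the model and the theorems. Sect. 5 reduces scheduling to moving packets along paths, and Sect. 6 uses such moves to empty a randomly filled tree. The schedule is assembled in Sect. 7 and compared with other schedulers in Sect. 8. Open questions follow in Sect. 9 and the conclusion in Sect. 10.

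## 2 Related Work

Data collection is well understood when the number of packets at each node is known in advance. Gandham et al. [2] give short schedules that need only small buffers. With one packet per node and enough channels, the optimal length is $\max\{N,2n_1-1\}$, where $n_1$ is the size of the largest branch [3, 4]. The TSCH schedulers TASA [5] and DeTAS [6] also start from known demands, and recent periodic schedules for backhaul trees assume a bound on the instantaneous arrival rate [7]. For random traffic, the finite-queue models in [1, 8] estimate the performance of a given system.

Small buffers have also been studied for protocols that react to the network state. Constant buffers preserve the order of the throughput of large random networks [9], and queue-based control approaches the capacity as the buffers grow [10]. Miller and Patt-Shamir [11] avoid all drops on trees under traffic of bounded burstiness, with buffers independent of the network size. Their centralized algorithm advances trains of packets along paths, much like the sweeps used below, but it selects the paths from the current queue levels. We know of no earlier static schedule that combines random traffic, constant queues, vanishing loss and a load tending to one on all bounded-degree trees.

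The main tool comes from sorting and coding theory. The recursion $z\mapsto(2z-z^2,z^2)$ underlies the butterfly tournament of Leighton and Plaxton [12] and Arıkan's polar codes on the erasure channel [13]. Its generalization to binomial tails appears in the codes of Mori and Tanaka [14]. Pfister and Urbanke [15] showed, with the Lyapunov function method of [16], that these codes approach capacity at a rate close to $N^{-1/2}$. Lemma 3 is a variant of their estimate with a different Lyapunov function. The new steps here are to realize the recursion with work-conserving queues, to embed it into an arbitrary tree in which every node is a source, and to do so with a vanishing share of extra slots.

## 3 Requirements

A reliable schedule for a highly loaded network has to meet three demands.

- A leaf needs many more slots than it has packets, since otherwise its own bursts overflow its queue.
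- At the bottleneck, almost every slot has to carry a packet.
- The nodes in between must therefore forward their traffic in fewer slots than they receive it in, without overflowing.

The third demand is the difficult one. It becomes easy if it is known in advance which slots will be empty.

Consider a node that listens once to each of two children and then has two transmission slots. Let the two receptions be occupied independently with probability $z$. The first transmission is then occupied with probability $2z-z^2$ and the second with probability $z^2$. The parent of two such nodes can treat their first transmissions in the same way, and afterwards their second transmissions. For $z=1/2$, its four slots are occupied with probabilities
$$\tfrac{15}{16},\quad \tfrac{9}{16},\quad \tfrac{7}{16},\quad \tfrac{1}{16}.$$
No queue ever holds more than two packets. After many such steps, nearly all probabilities are close to 0 or 1, and the slots with probability close to 0 can be left out. The rest of the paper turns this observation into a schedule for general trees.

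## 4 System Model

### 4.1 Network and Schedule

The routing tree consists of a sink and $N$ other nodes. Every node, including the sink, has at most $\Delta$ children, where $\Delta\ge2$. A *branch* is the subtree of a child of the sink, and $n_1$ is the size of the largest branch.

A *static schedule* repeats a slotframe of $l_S$ slots. We write $\tau_v(t)=1$ if node $v$ may transmit to its parent in slot $t$, and $\tau_v(t)=0$ otherwise. Links scheduled in the same slot must not share a node. As in the multi-channel schedule of [1], all other conflicts are resolved by frequency channels. If each link interferes with at most $D$ others, then $D+1$ channels suffice by greedy coloring. Transmissions never fail, and no slot is reserved for management.

### 4.2 Traffic and Queues

Every node except the sink generates an independent $\mathrm{Poisson}(\lambda)$ number of packets in each slot. Two ways of offering them to its queue are considered.

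- With *direct traffic*, a packet is offered in the slot in which it is generated.
- With *gated traffic*, packets wait in a gate that holds at most $K$ of them and drops the rest. Its content is offered to the queue in one slot per slotframe, which is chosen with the schedule.

Direct traffic is the homogeneous traffic of [1]. Gated traffic corresponds to the slot-dependent rates of [1], with the whole rate of a node placed in one slot.

Each node has one queue for its own and for forwarded packets, which follows the policy of [1]. Let $q_v(t)$ be its length at the start of slot $t$, with $q_v(0)=0$. Let $a_v(t)$ count the own and received packets offered in that slot. Then
$$q_v(t+1)=\min\{K,\;q_v(t)+a_v(t)\}-\tau_v(t)\,\mathbf 1\{q_v(t)>0\}.\tag{1}$$
Packets that do not fit are dropped, and the sink accepts everything. We analyze the joint process of all queues, without any independence approximation.

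The *loss ratio*, that is, one minus the overall packet delivery ratio, is
$$L=\limsup_{t\to\infty}\frac{E[\text{packets dropped in the first } t \text{ slots}]}{\lambda Nt}.$$
Without drops, the sink is busy in a fraction $\lambda N$ of the slots and the root of the largest branch in a fraction $\lambda(2n_1-1)$. The *load* is therefore defined as
$$\rho=\lambda F,\qquad F=\max\{N,\,2n_1-1\},$$
where $N\le F<2N$. No scheduler can carry a load above 1, even with infinite queues.

### 4.3 Main Results

Let $\gamma^*=1/4$ for direct traffic and $\gamma^*=1/2$ for gated traffic.

**Theorem 1.** *Let $0<\gamma<\gamma^*$ and $c=(\gamma^*-\gamma)/48$. There is a constant $K_0=K_0(\gamma,\Delta)$ such that the following holds for all $K\ge K_0$ and $N\ge N_0(\gamma,\Delta,K)$. Every routing tree with $N$ sources and at most $\Delta$ children per node has a static schedule with*
$$L\le N^{-cK}\qquad\text{at every load }0<\rho\le1-N^{-\gamma}.$$
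*The same schedule has $L\le N^{-\gamma}+N^{-cK}$ at every load $\rho\le 1$.*

**Theorem 2.** *Let $K\ge1$ and $1/2\le\rho\le1$.*

*(a) For either kind of traffic, every tree and every scheduler, even one that knows all queue levels and all future traffic,*
$$L\ge\frac{(4N)^{-K}}{e\,(K+1)!}.$$

*(b) For either kind of traffic, every static schedule on a complete binary tree rooted at the sink has*
$$L\ge\frac1{1152\,K\sqrt N}-(1-\rho).$$

*(c) For direct traffic, if a static schedule gives some $m$ nodes together at most $m\,l_S/F$ transmission slots per slotframe, then*
$$L\ge\frac{m}{\rho N}\,E\big[(\mathrm{Poisson}(\rho)-K)^+\big].$$

## 5 Queue Model

### 5.1 Unbounded Queues

The analysis is carried out in an *unbounded network*, which uses the same schedule but drops nothing:
$$\tilde q_v(t+1)=(\tilde q_v(t)-\tau_v(t))^++\tilde a_v(t).$$

**Lemma 1.**

*(a) Fix a sequence of transmission opportunities in the unbounded network. Inserting $x$ additional packets, at any nodes and times, never shortens a queue and increases the sum of all queue lengths by at most $x$.*

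*(b) Suppose that, at every node and in every slot, the unbounded network gets at most as many own packets as are offered to the real queue. If $\tilde q_v(t)\le K-1$ always holds, then the real network delivers a packet in every slot in which the unbounded network does.*

*Proof.* (a) Regard the number of delivered packets as the content of the sink. A transmission opportunity changes the contents $(y,y')$ of a node and its parent to $((y-1)^+,\,y'+\mathbf 1\{y>0\})$. This map is monotone and preserves the sum.

(b) Assume that $\tilde q_v(t)\le q_v(t)$ for all $v$. Every transmission of the unbounded network in slot $t$ then also occurs in the real one, so $\tilde a_v(t)\le a_v(t)$. By (1),
$$q_v(t+1)\ge\min\{K-1,\;(q_v(t)-\tau_v(t))^++a_v(t)\}\ge\tilde q_v(t+1).$$
The claim follows by induction. ∎

Part (b) holds on every sample path. The packets admitted to the unbounded network may therefore be selected with knowledge of the future.

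### 5.2 Sweeps and Rounds

A *sweep* from a node $u$ to a proper ancestor $u'$ gives one transmission opportunity to each node on the path from $u$ up to, but excluding, $u'$, in this order. If all these nodes are empty, nothing happens. Otherwise the lowest non-empty one loses a packet, $u'$ gains a packet, and all other queue lengths end up unchanged.

A *round* is a set of sweeps in one branch whose paths, including their end nodes, are disjoint. A sweep may end at the sink. A *program* is a fixed finite sequence of rounds.

### 5.3 From Rounds to Slots

The next lemma interleaves the branches on even and odd slots, an idea also used in [6].

**Lemma 2.** *Let branch $b$ have a program with $T_b$ rounds, and let $l_S$ be odd with $l_S\ge\max\{\sum_bT_b,\;2\max_bT_b\}$. There is a static schedule under which the unbounded network executes each program once per slotframe, with own packets inserted between rounds. Between consecutive rounds of one execution, a node gets the own packets of two slots. No queue length ever exceeds the largest value that it has immediately before a round by more than one.*

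*Proof.* For a node at depth $d$ in branch $b$, define the local time of slot $t$ as
$$t+d+1-2(T_1+\dots+T_{b-1})\pmod{l_S}.$$
If the node transmits in round $j\in\{0,\dots,T_b-1\}$, schedule it at local time $2j+1$. If its parent is not the sink, this is local time $2j$ at the parent. Since $2T_b\le l_S$ and the sweeps of a round are disjoint, there is no conflict inside a branch. The sink receives in slots $2i-1$ with distinct $i\in\{0,\dots,\sum_b T_b-1\}$. These slots are distinct modulo the odd number $l_S$.

Every node performs its receptions and transmissions in the order given by the program. For $1\le j<T_b$, own packets offered at local times $2j-1$ and $2j$ act as if inserted just before round $j$. All others act as if inserted before the next round 0. Within a round, a node receives at most one packet before it transmits. ∎

## 6 Multi-Hop Collection

This section constructs a program that empties a randomly filled part of a branch in little more than one round per expected packet. Queues are unbounded, and their lengths are observed between rounds. Logarithms have base 2.

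Fix $0<\varepsilon\le1/6$. Choose an integer $g\ge4$ such that $16\log^2\ell\le\ell^\varepsilon$ for all $\ell\ge g$, and put
$$R=(2g)^{1/\varepsilon},\qquad k=\max\{\Delta,\lceil gR^{1+1/\varepsilon}\rceil\}.\tag{2}$$
Further parameters are $p\in(0,1]$, an integer $\kappa\ge2$, and $\delta=2^{-\kappa}$.

### 6.1 Collectors

A *segment* is a path in a branch from a node, its *bottom*, to an ancestor, its *top*. The two may coincide. A node is *above* a segment if it is a proper ancestor of the top and is not the sink. Segments are *separated* if the subtrees of their tops are disjoint.

*Collectors* are built recursively from a family of separated segments. Each collector has a *type* and a distinguished segment, its *spine*. A collector of the empty type is one member of the family, which is also its spine. A collector of type $(\ell_1,\dots,\ell_j)$ consists of a spine $S$ and of $\ell_j$ collectors of type $(\ell_1,\dots,\ell_{j-1})$ with separated spines, called its *parts*. Two arrangements are allowed.

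- **Hub.** Here $\ell_j\le k$, and $S$ is a single node above the spines of all parts.
- **Comb.** The parts lie in the subtrees of distinct nodes $u_1,\dots,u_{\ell_j}\notin S$ whose parents are on $S$. The bottom of $S$ is one of these parents.

In a comb, $\ell_j$ is not bounded. The *holder* of a part is the first node of $S$ on the way from that part to the sink.

A collector of type $(\ell_1,\dots,\ell_J)$ uses $s=\ell_1\cdots\ell_J$ members of the family. We call them its segments and $s$ its *size*. The spines of its subcollectors of type $(\ell_1,\dots,\ell_j)$ are its *level-$j$ spines*, and there are $m_j=\ell_{j+1}\cdots\ell_J$ of them. Every collector lies in the subtree of the top of its spine, so the spines of one level are separated. Every node on or above a level-$(j+1)$ spine is above some level-$j$ spine.

To *load* level $j+1$ means to perform one sweep from the bottom of each level-$j$ spine to its holder. This takes at most $k$ rounds. Indeed, each holder has at most $k$ parts and serves one per round, and sweeps to different holders are disjoint.

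### 6.2 Emptying a Collector

Define
$$\psi_{\ell,i}(z)=P(\mathrm{Bin}(\ell,z)\ge i),\qquad h(z)=\big(\log\min\{z,1-z\}\big)^{-2},$$
with $h(0)=h(1)=0$. Note that $0\le h\le1$. The following estimate is proved in Appendix A.

**Lemma 3.** *For $\ell\ge g$ and $z\in[0,1]$,*
$$\sum_{i=1}^{\ell}h(\psi_{\ell,i}(z))\le\ell^{1/2+\varepsilon}h(z).$$

Let all segments of a collector have $w$ nodes, and let $X\sim\mathrm{Poisson}(pw)$. Algorithm 1 is run offline. It outputs a program and never inspects a queue.

**Algorithm 1** Program for one collector

```
procedure EMPTY
    for i = 1, 2, ... as long as P(X ≥ i) > δ do
        SERVE(0, P(X ≥ i))

procedure SERVE(j, z)
    if z ≤ δ then
        return                              ▷ no slots are spent
    else if z ≥ 1 − δ or j = J then
        for every level-j spine do
            output one round with a sweep from its bottom to the sink
    else
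        output the rounds that load level j + 1
        for i = 1, ..., ℓ_{j+1} do
            SERVE(j + 1, ψ_{ℓ_{j+1}, i}(z))
```

A call of SERVE is *idle* if $z\le\delta$, *busy* if $z\ge1-\delta$, and *mixed* otherwise. It is *terminal* if it makes no further calls.

**Lemma 4.** *Consider a collector of size $s$ with all $\ell_j\ge g$, whose segments have $w$ nodes each. Its program has at most*
$$\frac{pws}{1-\delta}+8k\kappa^3\sqrt w\,s^{1/2+\varepsilon}$$
*rounds. Suppose that the nodes of its segments hold independent $\mathrm{Poisson}(p)$ numbers of packets and that the nodes above them are empty. Then, on an event of probability at least $1-5\kappa ws\delta$ that depends only on these numbers, the program empties the segments and leaves all other queue lengths as they were. Only nodes above the segments gain packets in the meantime, and they hold at most $k$.*

*Proof.* **Mixed calls on level 0.** Let $\mu=pw\le w$. The standard Poisson tail bounds [17] are
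$$P\big(X\ge\mu+\sqrt{2\mu\kappa}+\kappa\big)\le e^{-\kappa},\qquad P\big(X\le\mu-\sqrt{2\mu\kappa}\big)\le e^{-\kappa}.$$
Since $e^{-\kappa}\le\delta$, at most $2\sqrt{2\mu\kappa}+\kappa\le4\kappa\sqrt w$ calls on level 0 are mixed.

**Number of rounds.** When a call is replaced by its subcalls, both $m_j$ and $m_jz$ are conserved:
$$\ell_{j+1}m_{j+1}=m_j,\qquad m_{j+1}\sum_i\psi_{\ell_{j+1},i}(z)=m_jz.\tag{3}$$
The sum of $m_jz$ over all terminal calls is thus at most $s\sum_{i\ge1}P(X\ge i)=pws$. A busy call outputs $m_j\le m_jz/(1-\delta)$ rounds. This gives the first term.

A mixed call itself outputs at most $k$ rounds, also on level $J$, where $m_J=1$. It has $h(z)>\kappa^{-2}$. By Lemma 3, the sum of $h(z)$ over the level-$j$ calls that descend from one level-0 call is at most $(\ell_1\cdots\ell_j)^{1/2+\varepsilon}$. A mixed call on level 0 therefore leads to at most
$$\kappa^2\sum_{j=0}^J(\ell_1\cdots\ell_j)^{1/2+\varepsilon}\le2\kappa^2s^{1/2+\varepsilon}$$
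mixed calls in total. This gives the second term.

**The good event.** For each call on level $j$, assign a bit $B_U$ to every level-$j$ spine $U$. In the $i$-th call on level 0, let $B_U=\mathbf 1\{X_U\ge i\}$, where $X_U$ is the initial content of $U$. In the $i$-th subcall of a call with bits $B_U$, a level-$(j+1)$ spine $S$ gets the bit $\mathbf 1\{Y_S\ge i\}$. Here $Y_S$ is the sum of the $B_U$ over the parts belonging to $S$.

Different spines of one level depend on disjoint sets of segments. By induction, the bits of a call SERVE$(j,z)$ are therefore independent and Bernoulli with mean $z$.

Let $i_0$ be the first index with $P(X\ge i_0)\le\delta$. The good event is that $X_U<i_0$ for all segments $U$ and that all bits of all idle calls are zero. By (3), the numbers $m_j$ of the terminal calls below one mixed level-0 call add up to $s$. The good event thus fails with probability at most
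$$s\delta+4\kappa\sqrt w\,s\delta\le5\kappa ws\delta.$$

**Correctness.** Assume the good event. Suppose that a call on level $j$ starts with all nodes above the level-$j$ spines empty, and that each level-$j$ spine $U$ is non-empty exactly if $B_U=1$. We claim that its net effect is to move $B_U$ packets from each $U$ to the sink.

For terminal calls this is immediate. For the others, use downward induction on $j$. Loading takes $B_U$ packets from each $U$ and leaves $Y_S$ packets on each level-$(j+1)$ spine $S$, at most $k$ per holder. The nodes above these spines stay empty. Before the $i$-th subcall, $S$ holds $(Y_S-i+1)^+$ packets, so it is non-empty exactly if $Y_S\ge i$. The claim applies to each subcall in turn. Since $Y_S\le\ell_{j+1}$, the spine $S$ ends up empty.

In the same way, a segment $U$ holds $(X_U-i+1)^+$ packets before the $i$-th call on level 0. It ends up empty because $X_U<i_0$. ∎

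### 6.3 Finding Collectors

A collector is highly symmetric, while the routing tree need not be. Hubs and combs together nevertheless suffice, as shown in Appendix B.

**Lemma 5.** *Every family of $m$ separated segments in the subtree of a non-sink node $v$ can be partitioned into the segment sets of collectors that lie in this subtree, have all $\ell_j\ge g$, and have sizes $s_1,s_2,\dots$ with*
$$\sum_t s_t^{1/2+\varepsilon}\le2R\,m^{1/2+3\varepsilon}.$$

The spines of different collectors may overlap. This is harmless because they are used one after another.

### 6.4 Emptying a Piece

A *piece* is a connected set of nodes of a branch. Its inner nodes hold packets too, and a sweep cannot be told to ignore them. The piece is therefore emptied from the top downwards.

**Lemma 6.** *Every piece $P$ with $n$ nodes has the following two programs. All their sweeps start in $P$ and end in $P$ or at the sink. The guarantees assume that the nodes outside $P$ are empty.*

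*(a) The main program has at most*
$$\frac{pn}{1-\delta}+16kR\kappa^3(1+\log n)^2\,n^{1/2+3\varepsilon}$$
*rounds. If the nodes of $P$ hold independent $\mathrm{Poisson}(p)$ numbers of packets, then with probability at least $1-5\kappa n\delta$ it delivers all packets, and no queue exceeds the maximum of $k$ and its initial length.*

*(b) The cleanup program has at most $\Delta\kappa(1+\log n)$ rounds. It delivers all packets whenever $P$ holds at most $\kappa$ in total.*

*Proof.* Put a node into *class $x$* if its subtree contains at least $2^x$ and fewer than $2^{x+1}$ nodes of $P$. Classes do not decrease towards the root of $P$, and a node has at most one child in its own class. Each class is thus a union of maximal segments, called its *paths*. They are separated, since a node between two nodes of class $x$ on a way to the sink also has class $x$.

(a) Write the number of nodes of each path as a sum of distinct powers of two. Cut the path into segments of these sizes, decreasing from top to bottom. The segments with $2^y$ nodes in class $x$ form a separated family, and there are at most $(1+\log n)^2$ families.

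Treat the families by decreasing $x$ and, for equal $x$, by decreasing $y$. Every node of $P$ above a segment then belongs to an earlier family. Partition each family by Lemma 5, applied at the root of $P$, and concatenate the programs of its collectors. All spines lie between a node of $P$ and the root of $P$, and hence in $P$.

If the good events of all collectors occur, each collector finds its segments untouched and the nodes above them empty, so Lemma 4 applies. The failure probabilities add up to at most $5\kappa n\delta$. A family of $m$ segments with $w$ nodes each needs at most
$$\frac{pwm}{1-\delta}+16kR\kappa^3\sqrt w\,m^{1/2+3\varepsilon}$$
rounds. Since $wm\le n$, summing over the families gives the bound.

(b) Treat the classes in increasing order. Each path gets $\kappa$ sweeps from its bottom to the parent of its top, or to the sink if its top is the root of $P$. Within one class, such sweeps meet only at their end nodes, and at most $\Delta$ paths share an end node. So $\Delta\kappa$ rounds empty a class, and its packets move to higher classes or to the sink. ∎

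## 7 Multi-Hop Schedule

This section proves Theorem 1. Throughout, $N$ is sufficiently large, and constants in $O(\cdot)$ depend only on $\gamma$ and $\Delta$. Set
$$\alpha=\frac{\gamma^*-\gamma}{3},\quad \varepsilon=\frac\alpha3,\quad p=N^{-\alpha},\quad \kappa=\lceil\log^2N\rceil,\quad M=\lceil N^{2\gamma^*}\rceil.$$
Take $k$ from (2), and let $K_0=\max\{4k,48/\alpha\}$ and $r=\lfloor K/4\rfloor$. Then $r\ge k$, $3r+1\le K-1$ and $2r\le\kappa$.

### 7.1 Slotframe

From each branch, repeatedly cut off a minimal subtree with at least $M$ nodes, and keep any remainder as a last piece. This gives at most $2N/M$ pieces per branch, each with at most $\Delta M$ nodes. For gated traffic, $M=N$ and every branch is a single piece.

The *window* of a piece $P$ consists of its main program followed by its cleanup program. By Lemma 6, it has
$$T_P\le\frac{p|P|}{1-\delta}+O(\kappa^4M^{1/2+\alpha})\tag{4}$$
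rounds. The program of a branch is the concatenation of its windows. For a branch with $n$ nodes, it has at most $pn+O(\kappa^4N^{1-\gamma^*+\alpha})$ rounds.

Apply Lemma 2 with the smallest admissible $l_S$. For gated traffic, open each gate at local time 0, so that its packets are inserted before the first round. Since $pFN^{-\gamma}\ge N^{1-\gamma^*+2\alpha}$,
$$l_S\le pF+O(\kappa^4N^{1-\gamma^*+\alpha})\le pF(1+N^{-\gamma}).$$
We first consider the rate $\lambda_0=(1-N^{-\gamma})/F$. It satisfies
$$\lambda_0l_S\le p,\qquad \frac1{4N}\le\lambda_0\le\frac1N.\tag{5}$$

### 7.2 Good Batches

Fix a piece $P$ and one execution of its window. Own packets of $P$ are *early* if they are inserted after the last round of the previous execution and before the first round of this one. They are *late* if they are inserted between two rounds of this execution. Together they form a *batch*. For gated traffic there are no late packets, and the early packets are counted before any drop at the gate.

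By (5), the numbers of early packets at the nodes of $P$ are independent Poisson variables with mean at most $p$. Pad them with independent dummy packets to mean exactly $p$. The batch is *good* if

1. the main program succeeds, in the sense of Lemma 6(a), on the padded early packets alone,
2. no node has more than $r$ padded early packets, and
3. there are at most $r$ late packets.

For direct traffic, $M=\lceil\sqrt N\rceil$ and $\alpha<1/12$, so (4) gives $T_P=O(pM)$. By Lemma 2, the number of late packets is then Poisson with mean at most
$$2\lambda_0T_P|P|=O(pM^2/N)=O(p).\tag{6}$$
A Poisson variable with mean $x$ exceeds $r$ with probability at most $x^{r+1}$. Moreover, $\delta$ decays faster than every power of $N$. For both kinds of traffic, it follows that
$$P(\text{batch is not good})\le5\kappa N\delta+Np^{r+1}+(O(p))^{r+1}\le3N^{1-\alpha K/4}.\tag{7}$$

### 7.3 Queue Levels

Admit to the unbounded network only the real packets of good batches. By condition 2, no gate drops any of them. We show that no queue exceeds $3r$ between rounds.

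A sweep of another piece that meets $P$ ends at the sink, so it lengthens no queue of $P$. A sweep of $P$ changes the queues of $P$ by a monotone map that does not depend on the queues outside $P$. The queues of $P$ are therefore bounded by those of an isolated run, in which only the windows of $P$ are executed and only packets of $P$ are inserted.

In the isolated run, at most $r$ packets remain after each window. To see this, assume it for the previous window. Compare the present window with a reference run that starts with the padded early packets alone, or with no packets if the batch is not good. In the reference run, the main program delivers everything and keeps all queues at most $\max\{k,r\}=r$.

The isolated run has at most $2r$ packets that the reference run lacks, namely the remaining and the late ones. By Lemma 1(a), its queues stay at most $3r$ during the main program, and afterwards it holds at most $2r\le\kappa$ packets in total. Without further insertions, the cleanup program would deliver all of them. Again by Lemma 1(a), at most as many packets remain as were inserted during the cleanup, which is at most $r$. This completes the induction. Between windows, no queue exceeds $2r$.

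By Lemma 2, the queue lengths in all slots are at most $3r+1\le K-1$. Lemma 1(b) now shows that the real network delivers at least as many packets as have been admitted, up to a bounded backlog.

### 7.4 Loss Ratio

The size $Z$ of a batch is Poisson with mean at most $N$, so $E[Z^2]\le2N^2$. The Cauchy–Schwarz inequality and (7) give
$$E[Z\cdot\mathbf 1\{\text{batch is not good}\}]\le3N^{3/2-\alpha K/8}.$$
There are at most $N$ batches per slotframe, and on average $\lambda_0Nl_S\ge1/4$ packets are generated in it. Since $K\ge48/\alpha$,
$$L\le12N^{5/2-\alpha K/8}\le N^{-\alpha K/16}=N^{-cK}.$$

For $\lambda<\lambda_0$, obtain the traffic by retaining each packet of the rate-$\lambda_0$ traffic independently with probability $\lambda/\lambda_0$. Admit the retained packets of the batches that were good before thinning. The queue bounds persist by Lemma 1(a). The expected numbers of generated and of non-admitted packets shrink by the same factor, so the bound on $L$ is unchanged.

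For $\lambda_0<\lambda\le1/F$, first thin the traffic to rate $\lambda_0$ and then admit the good batches. Lemma 1(b) still applies, because it compares only numbers of packets. The thinning discards a fraction $1-\lambda_0/\lambda\le N^{-\gamma}$. This proves Theorem 1. ∎

## 8 Comparing Multi-Hop Schedules

This section proves the three parts of Theorem 2 and relates them to Theorem 1.

### 8.1 Adaptive Schedulers

If a node generates $K+1$ packets in one slot, at least one is dropped, whatever the scheduler does. Hence
$$L\ge\frac1\lambda\cdot\frac{e^{-\lambda}\lambda^{K+1}}{(K+1)!}.$$
Part (a) follows from $1/(4N)\le\lambda\le1$. ∎

Now give the static schedule of Theorem 1 a fixed queue length of at least $\max\{K_0,(K+1)/c\}$. For large $N$ and $1/2\le\rho\le1-N^{-\gamma}$, it then has a smaller loss ratio than every scheduler with queue length $K$.

### 8.2 Static Schedules near Full Load

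A complete binary tree of height $H$ has $N=2^{H+1}-2$ and $F=N$. Let $W(t)$ be the number of packets stored in all queues and gates at the start of slot $t$.

Under a static schedule, the content of a node depends only on the traffic generated in its subtree. The contents of the $2^d$ nodes at depth $d$ are thus independent. Each lies in $[0,2K]$ and has variance at most $K^2$. By the triangle inequality,
$$\sqrt{\operatorname{Var}W(t)}\le K\sum_{d=1}^H2^{d/2}\le4K\sqrt N.\tag{8}$$

Consider $T=96^2K^2N$ consecutive slots starting at $t$. Let $A\sim\mathrm{Poisson}(\rho T)$ be the number of packets generated in them, and put $Y=A-\rho T$ and $V=W(t+T)-W(t)$. The sink receives at most $T$ packets, so at least $(A-T-V)^+$ are dropped. By (8), $E|V-E[V]|\le8K\sqrt N$. The expected number of drops is therefore at least
$$E\big[(Y-E[V])^+\big]-(1-\rho)T-8K\sqrt N.$$

Average this bound over consecutive blocks of $T$ slots. The averages of $E[V]$ tend to zero because $W$ is bounded. By convexity, the first term is in the limit at least $E[Y^+]=E|Y|/2$.

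We have $E[Y^2]=\rho T$ and $E[Y^4]=\rho T+3(\rho T)^2\le4(\rho T)^2$. Hölder's inequality gives
$$E|Y|\ge\frac{E[Y^2]^{3/2}}{E[Y^4]^{1/2}}\ge\frac{\sqrt{\rho T}}2.$$
Hence $E[Y^+]\ge\sqrt T/6=16K\sqrt N$, and
$$L\ge\rho L\ge\frac{8K\sqrt N}{T}-(1-\rho)=\frac1{1152K\sqrt N}-(1-\rho).$$
This proves part (b). ∎

At load $1-N^{-\gamma}$ with $\gamma>1/2$, every fixed $K$ thus leaves a loss ratio of order at least $N^{-1/2}$. For gated traffic, $1/2$ is consequently the exact threshold exponent for a guarantee of the form given in Theorem 1.

### 8.3 Proportional Allocation

The function $f(x)=E[(\mathrm{Poisson}(x)-K)^+]$ has $f(0)=0$. It is convex, because $f'(x)=P(\mathrm{Poisson}(x)\ge K)$ is increasing.

Let $t$ be a multiple of $l_S$. For each of the $m$ nodes, cut the first $t$ slots after each of its transmission slots. This produces at most $G=mt/F+m$ intervals of total length $mt$. A node accepts at most $K$ packets in one interval, so an interval of length $x$ causes at least $f(\lambda x)$ expected drops. By convexity and $f(0)=0$, the total is at least $Gf(\lambda mt/G)$. Dividing by $\lambda Nt$ and letting $t\to\infty$ proves part (c). ∎

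The multi-channel schedule of [1] gives every leaf one slot in a slotframe of length $F+1$. On a complete binary tree with direct traffic, its loss ratio therefore stays bounded away from zero for fixed $K$ and $\rho\ge1/2$. On a star around the sink, part (c) applies to every static schedule with $m=N$. So the degree bound cannot be omitted from Theorem 1.

## 9 Possible Extensions

### 9.1 Direct Traffic

For direct traffic, this paper does not settle the range $1/4\le\gamma\le1/2$. The restriction comes from (6), which limits pieces to about $\sqrt N$ nodes so that late packets are rare. Larger pieces would require a program that plans for the packets generated at relays while it is running.

### 9.2 Practical Parameters

The value of $K_0$ obtained from (2) is far larger than the queues of current devices. The example in Sect. 3 needs only two places per queue, but the proof gives no useful bound for networks of a few dozen nodes. The smallest queue length that suffices on general trees remains open. Unequal rates and lossy links are not covered either.

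## 10 Conclusion

For equal-rate Poisson traffic on a large bounded-degree tree with lossless links and enough channels, a static TDMA schedule with constant queues can run at a load tending to one with loss ratio $N^{-\Theta(K)}$. No adaptive scheduler improves this by more than a constant factor in the exponent. With gated traffic, the distance to full load can be $N^{-\gamma}$ for every $\gamma<1/2$, and this threshold is optimal for static schedules. With direct traffic, every $\gamma<1/4$ is reached. The forwarding rule of the nodes is unchanged: the schedule arranges the slots so that the queues themselves sort the random traffic into predictable positions.

## Appendix A: Proof of Lemma 3

Since $h(z)=h(1-z)$ and $\psi_{\ell,i}(1-z)=1-\psi_{\ell,\ell+1-i}(z)$, we may assume $z\le1/2$. The case $z=0$ is trivial.

If $0<z\le\ell^{-2}$, then $\psi_{\ell,i}(z)\le(\ell z)^i\le z^{i/2}\le1/2$. The function $h$ is increasing on $[0,1/2]$, so
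$$\sum_ih(\psi_{\ell,i}(z))\le\sum_{i\ge1}\frac4{i^2}\,h(z)\le7h(z).$$

If $z>\ell^{-2}$, then $h(z)\ge1/(4\log^2\ell)$. Put $x_i=(i-\ell z)/\sqrt\ell$. Hoeffding's inequality [17] gives
$$\min\{\psi_{\ell,i}(z),\,1-\psi_{\ell,i}(z)\}\le e^{-2x_i^2}\le2^{-x_i^2},$$
so $h(\psi_{\ell,i}(z))\le\min\{1,x_i^{-4}\}$. The $x_i$ have spacing $1/\sqrt\ell$. Hence
$$\sum_ih(\psi_{\ell,i}(z))\le1+\sqrt\ell\int_{-\infty}^{\infty}\min\{1,x^{-4}\}\,dx\le4\sqrt\ell\le16\sqrt\ell\,(\log^2\ell)\,h(z).$$

In both cases, the claim follows from the choice of $g$. ∎

## Appendix B: Proof of Lemma 5

Only types whose entries belong to $\{g,g^2,\dots\}$ are used. For a type $\pi$, let $|\pi|$ be the product of its entries, and let $(\pi,\ell)$ be the type with $\ell$ appended.

### One Large Collector

For a node $u$, let $m(u)$ be the number of segments of the family whose top lies in the subtree of $u$. Let $\Pi(u)$ be the set of types of collectors in this subtree, and put
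$$\Phi(u)=\sum_{\pi\in\Pi(u)}|\pi|^{1+\varepsilon}.$$
We show by induction on $m(u)\ge1$ that
$$\Phi(u)\ge(m(u)/R)^{1-\varepsilon}.\tag{9}$$
For $m(u)\le R$, the empty type suffices.

Let $n=m(u)>R$. Call a node $u'$ in the subtree of $u$ *heavy* if $m(u')>n/R$. The heavy nodes form a tree with root $u$ and fewer than $R$ leaves. They can thus be partitioned into fewer than $R$ segments, called *heavy paths*. The top of a member of the family has $m(\cdot)=1$ and is not heavy.

Let $u_1,u_2,\dots$ be the non-heavy children of heavy nodes with $m(u_i)\ge1$. Their subtrees are disjoint, $\sum_im(u_i)=n$, and $m(u_i)\le n/R$. Let $\nu(\pi)$ be the number of indices $i$ with $\pi\in\Pi(u_i)$. By the induction hypothesis and $R^\varepsilon=2g$,
$$\sum_\pi\nu(\pi)|\pi|^{1+\varepsilon}=\sum_i\Phi(u_i)\ge\frac nR\Big(\frac n{R^2}\Big)^{-\varepsilon}=2g\Big(\frac nR\Big)^{1-\varepsilon}.\tag{10}$$

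Every type with $\nu(\pi)\ge1$ belongs to $\Pi(u)$. The types with $\nu(\pi)<g$ therefore contribute at most $g\Phi(u)$ to the left side of (10).

For every other type, there is an $\ell$ with $(\pi,\ell)\in\Pi(u)$ and $\nu(\pi)\le g\ell^{1+\varepsilon}$:

- If $g\le\nu(\pi)\le k$, let $\ell$ be the largest power of $g$ not exceeding $\nu(\pi)$. Join $\ell$ collectors of type $\pi$ from different subtrees by a hub at $u$.
- If $\nu(\pi)>k$, then at least $\nu(\pi)/R$ of the relevant nodes $u_i$ have their parents on one heavy path. Let $\ell$ be the largest power of $g$ not exceeding $\nu(\pi)/R$. Choose $\ell$ of these nodes and remove the part of the path below their lowest parent. This gives a comb. By (2), $\ell>\nu(\pi)/(gR)\ge R^{1/\varepsilon}$, so $\ell^{1+\varepsilon}\ge R\ell>\nu(\pi)/g$.

Different types $\pi$ give different types $(\pi,\ell)$. These types thus also contribute at most $g\Phi(u)$. The left side of (10) is at most $2g\Phi(u)$, which proves (9).

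Now take $u=v$, so that $m(u)=m$. Types of size at most $m$ correspond to sequences of positive integers with sum at most $\log_gm$. There are $2^{\lfloor\log_gm\rfloor}\le m^\varepsilon$ such sequences, since $g^\varepsilon\ge2$. By (9), the largest size $s$ of a collector satisfies $m^\varepsilon s^{1+\varepsilon}\ge(m/R)^{1-\varepsilon}$. With $s\le m$, this gives
$$s\ge m^{1-3\varepsilon}/R.\tag{11}$$

### The Partition

Repeatedly remove the segments of a largest collector. Let $r_t$ segments be left before step $t$, and let $s_t$ be removed in it. By (11), applied to the remaining family,
$$s_t^{1/2+\varepsilon}=s_t\,s_t^{-(1/2-\varepsilon)}\le R\,s_t\,r_t^{-1/2+3\varepsilon}.$$
The last exponent is not positive, and $s_t=r_t-r_{t+1}$. Hence
$$\sum_ts_t^{1/2+\varepsilon}\le R\sum_{i=1}^mi^{-1/2+3\varepsilon}\le2R\,m^{1/2+3\varepsilon}.$$
This proves the lemma. ∎
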